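\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\quant}{\mathsf{quant}_2}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\conv}{conv}
\numberwithin{equation}{section}

\begin{document}

\title{Worst-Case Rates for Regularized Optimal Transport between Low-Dimensional Marginals}
\author{Claude}
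\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regularized optimal transport with quadratic cost on $\R^d$, for two marginals with finite $(2+\delta)$-moments and quantization dimension at most $s$. The entropic bias is known to be at most $\min\{s,d/2\}\,\eps\log(1/\eps)$ to leading order, and the bound improves to $s/2$ for bounded densities on $C^2$ submanifolds. When the integer $s$ divides $d$, we construct bounded densities on $C^1$ submanifolds whose coefficient, along a sequence $\eps\to0$, is $sd/(s+d)$. We also prove that this value is never exceeded. Thus the worst case for two curves is exactly $d/(d+1)$. We further determine the worst case for all integers $d/3\le s\le d$, and to within half a percent for the remaining integers $s\le d$. Parallel results hold for $L^\rho$ regularization with $1<\rho\le2$.
\end{abstract}

\section{Introduction}

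We are concerned with the regularized transport problem
\[
\OT_{f,\eps}:=\inf_{\pi\in\Pi(\mu_1,\mu_2)}\int|x-y|^2\,d\pi+\eps D_f(\pi,\mu_1\otimes\mu_2)
\]
on $\R^d$, where $D_f$ is relative entropy or an $L^\rho$ penalty, and with its distance to the unregularized value $\OT$ when both marginals have a low dimension $s$. Estimates for this bias usually read
\begin{equation}\label{eq:form}
\begin{aligned}
\OT_{f,\eps}-\OT&\le\beta\,\eps\log(1/\eps)+C\eps&&\text{(entropic)},\\
\OT_{f,\eps}-\OT&\le C\eps^{\frac1{(\rho-1)\beta+1}}&&\text{($L^\rho$, $1<\rho\le2$)},
\end{aligned}
\end{equation}
so that a single number $\beta$ describes the rate.

Eckstein and Nutz \cite{EN} proved two such estimates. If a marginal has quantization dimension $s$, one can take $\beta=s$ \cite[Theorem~3.3]{EN}. Since the cost is smooth, one can also take half the quantization dimension of an optimal \emph{plan} \cite[Theorem~3.8]{EN}, which gives $\beta=d/2$ under finite $(2+\delta)$-moments \cite[Corollary~3.14]{EN}. The best case discussed in \cite[Remark~3.12]{EN} combines both gains and has $\beta=s/2$. Nenna and Pegon \cite[Theorem~3.7]{NP} later obtained $s/2$ in the entropic case without any hypothesis on the plan, for bounded densities on $s$-dimensional $C^2$ submanifolds. This raises the question of how far $\min\{s,d/2\}$ can be lowered when only the quantization rates of the marginals are known.

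We show that $s/2$ is false for every integer $1\le s<d$, even for bounded densities on $C^1$ submanifolds, and we locate the actual threshold. When $s$ divides $d$, it is given by
\begin{equation}\label{eq:headline}
\frac1\beta=\frac1s+\frac1d.
\end{equation}
More precisely, Theorem~\ref{thm:lower} provides marginals on $C^1$ submanifolds for which \eqref{eq:form} fails with every smaller $\beta$, along a sequence $\eps\to0$. Theorem~\ref{thm:upper} shows that \eqref{eq:form} holds with every larger $\beta$, for all marginals of quantization dimension at most $s$ with finite $(2+\delta)$-moments. The upper bound needs no divisibility and allows for fractional $s$. For two curves, the threshold is $2/3$ in the plane and $3/4$ in space, and it tends to $1$ as $d\to\infty$. In particular, the value $\beta=s$ of \cite{EN} can be improved in every fixed ambient dimension, but is the best one that does not depend on~$d$.

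If $s$ does not divide $d$, our examples give a slightly smaller value than \eqref{eq:headline}. We show that this smaller value is the threshold when $s\ge d/3$. For instance, it is $7/6$ for two surfaces in $\R^3$. This settles all integers $s\le d\le6$. In the remaining integer cases a relative gap of at most $1/240$ is left open (Corollary~\ref{co:worst}).

The examples rest on digit reversal, the device behind the van der Corput and Hammersley point sets \cite{Nie}. For $\sigma\in\{0,\dots,n-1\}^d$, let
\[
x=\Big(\frac{\sigma_1}{n},\frac{\sigma_2}{n^2},\dots,\frac{\sigma_d}{n^d}\Big),\qquad
y=\Big(\frac{\sigma_1}{n^d},\frac{\sigma_2}{n^{d-1}},\dots,\frac{\sigma_d}{n}\Big).
\]
Each of the two point clouds has the covering numbers of a curve, down to scale $n^{-d}$. Yet $(x-x')\cdot(y-y')=n^{-d-1}|\sigma-\sigma'|^2$, so the cost distinguishes all $n^d$ pairs at precision $n^{-d-1}$. We imprint this pattern at infinitely many scales on two $C^1$ curves.

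The upper bound comes from a partition theorem for cyclically monotone sets (Proposition~\ref{pr:partition}). The cells are anisotropic, and we refine them alternately in $x$ and in $y$. The number of new cells in one step is controlled by the increment of a bounded function which is monotone in each of the two scales. When we average over the starting scales, these increments telescope, and \eqref{eq:headline} results.

Regarding earlier work, the block approximation goes back to \cite{CDPS}. Carlier, Pegon and Tamanini \cite{CPT} bounded the entropic coefficient by the smaller entropy dimension for Lipschitz costs, and identified it as $d/2$ for nondegenerate $C^2$ costs and compactly supported bounded densities. Their use of Minty's coordinates \cite{Minty} for lower bounds reappears in Section~\ref{se:sharp}. Finer asymptotics for absolutely continuous marginals are in \cite{CGN,MS}. Intrinsic dimension also governs the sample complexity of regularized transport \cite{GNS,GH,Str}, which has to be traded against the bias studied here. On the geometric side, our cells are relatives of the Macbeath regions used in cap covering \cite{BL}. Polarity between the caps of a body and those of its dual was exploited in \cite{AAFM,AFM}, and random points are used to hit caps in \cite{NNR}. We borrow these ideas, but prove the two-scale versions that we need.

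Section~\ref{se:prelim} fixes notation and recalls some standard facts. Section~\ref{se:main} proves the upper bounds, and Section~\ref{se:sharp} constructs the examples.

\section{Preliminaries}\label{se:prelim}

\subsection{Setting and Notation}

The cost is always $c(x,y)=|x-y|^2$ on $\R^d\times\R^d$. We write $\cP_p(\R^d)$ for the probabilities with finite $p$-th moment, $\Pi(\mu_1,\mu_2)$ for the couplings, and $P=\mu_1\otimes\mu_2$. The divergence is $D_f(\pi,P)=\int f(d\pi/dP)\,dP$, or $\infty$ if $\pi\not\ll P$. The \emph{entropic} case is $f(x)=x\log x$ and the \emph{$L^\rho$} case is $f(x)=(x^\rho-1)/\rho$ with $\rho>1$.

As in \cite{EN}, a measure satisfies $\quant(C,\alpha)$ if, for each $n\ge1$, it is within $2$-Wasserstein distance $Cn^{-\alpha}$ of a probability with at most $n$ atoms. We then say that its quantization dimension is at most $1/\alpha$. A probability on a Lipschitz image of $[0,1]^s$ has this property with $\alpha=1/s$.

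The closed unit ball of $\R^d$ is $B$, and the polar of a set $S$ is $S^\circ=\{v:v\cdot p\le1\text{ for all }p\in S\}$. Volume is denoted $|\cdot|$ and cardinality $\#$. The constant $C$ may change from line to line.

Any function of the form $g(x,y)=\phi(x)+\psi(y)-x\cdot y$ satisfies
\begin{equation}\label{eq:four}
g(x,y')+g(x',y)=g(x,y)+g(x',y')+(x-x')\cdot(y-y').
\end{equation}
We also recall that optimal plans have cyclically monotone support \cite{Vil}, and that a finite cyclically monotone set lies in the subdifferential of a maximum of finitely many affine functions \cite[Theorem~24.8 and its proof]{Roc}.

\subsection{Couplings from Partitions}

The following variant of the block and shadow constructions of \cite{CDPS,EN} reduces the upper bound to a geometric problem.

\begin{lemma}\label{le:coupling}
Let $\mu_1,\mu_2\in\cP_2(\R^d)$, let $\pi^*$ be an optimal plan, and let $A_1,\dots,A_N$ be disjoint Borel sets whose masses $p_j=\pi^*(A_j)>0$ sum to one. Set
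\[
\Delta:=\sum_{j=1}^N\frac1{p_j}\int_{A_j}\int_{A_j}(x-x')\cdot(y-y')\,\pi^*(dx,dy)\,\pi^*(dx',dy').
\]
Then $\OT_{f,\eps}-\OT$ is at most $\Delta+\eps\log N$ in the entropic case, and at most $\Delta+\eps N^{\rho-1}$ in the $L^\rho$ case with $1<\rho\le2$.
\end{lemma}

\begin{proof}
Let $\mu_1^j,\mu_2^j$ be the marginals of $\pi^*(\,\cdot\,|A_j)$ and $\pi=\sum_jp_j\,\mu_1^j\otimes\mu_2^j$. This is a coupling, and expanding the square gives $\int c\,d\pi-\OT=\Delta$. The kernel $(j,k)\mapsto\mu_1^j\otimes\mu_2^k$ maps $\sum_jp_j\delta_{(j,j)}$ to $\pi$ and $\sum_{j,k}p_jp_k\delta_{(j,k)}$ to $P$. By data processing, $D_f(\pi,P)$ is at most $\sum_jp_j\log(1/p_j)$ or $\sum_jp_j^{2-\rho}$, respectively. Jensen's inequality completes the proof.
\end{proof}

\subsection{Convex Bodies}\label{se:convex}

We use the following classical facts; see \cite{Sch} for the first three.

\begin{itemize}
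\item[(F1)] For a convex body $E=-E$, its \emph{widths} $a_1\ge\dots\ge a_d$ are defined by letting $a_i$ be the largest radius of a centered $i$-dimensional ball in $E$. They are homogeneous and monotone in $E$. By John's theorem, there is a symmetric matrix $Q$ with eigenvalues $a_i$ such that $d^{-1/2}QB\subset E\subset d^{1/2}QB$.

\item[(F2)] Every convex body $D$ satisfies $|D-D|\le4^d|D|$ (Rogers--Shephard).

\item[(F3)] If $D$ has centroid $o$, then $o-(D-o)/d\subset D$. Hence an affine function $\ell\ge0$ on $D$ is at most $(d+1)\ell(o)$ there. On $\core D:=(o+D)/2$ we have $\ell\ge\ell(o)/2$, and therefore
\[
\max_D\ell\le2(d+1)\min_{\core D}\ell.
\]

\item[(F4)] If $M,M'$ are symmetric positive definite with eigenvalues $\gamma_i,\gamma_i'$, both listed in increasing order, then $\det(M+M')\ge\prod_i(\gamma_i+\gamma_i')$; see \cite{Fie}.
\end{itemize}

\section{Main Results}\label{se:main}

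\begin{theorem}\label{thm:upper}
For $i=1,2$, let $\mu_i\in\cP_{2+\delta}(\R^d)$ satisfy $\quant(C,1/s_i)$, where $\delta>0$ and $s_i\in(0,d]$. Define $\beta$ by
\begin{equation}\label{eq:beta}
\frac1\beta=\frac1{2s_1}+\frac1{2s_2}+\frac1d.
\end{equation}
For every $\beta'>\beta$, the following hold for all $\eps\in(0,1]$, with $C'$ independent of~$\eps$.
\begin{itemize}
\item[(i)] In the entropic case, $\OT_{f,\eps}-\OT\le\beta'\eps\log(1/\eps)+C'\eps$.
\item[(ii)] In the $L^\rho$ case with $1<\rho\le2$, $\OT_{f,\eps}-\OT\le C'\eps^{\frac1{(\rho-1)\beta'+1}}$.
\end{itemize}
If $s_1=s_2=s$, the same is true with \eqref{eq:beta} replaced by
\begin{equation}\label{eq:betaq}
\beta=\frac{sq}{q+2}+\frac d{(q+1)(q+2)},\qquad q\in\{1,2\}.
\end{equation}
\end{theorem}

\begin{remark}[On the parameters]
For $s_1=s_2=s$, formula \eqref{eq:beta} gives $sd/(s+d)$. This equals $d/2$ for $s=d$ and is strictly below $\min\{s,d/2\}$ for $s<d$. We make no claim of sharpness for $s_1\ne s_2$. The restriction $\rho\le2$ is already needed for full-dimensional marginals; see \cite[Remark~2.3]{CGN}.
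\end{remark}

The proof has three parts: we describe the cells, count them, and then return to the transport problem.

\subsection{Blocks at Two Scales}\label{se:blocks}

In this subsection, $\phi:\R^d\to\R$ is convex and superlinear, $\psi$ is its conjugate, and $g(x,y)=\phi(x)+\psi(y)-x\cdot y\ge0$. All constants depend only on $d$. For $z=(x,y)\in\{g=0\}$ and a pair of scales $r=(r_1,r_2)\in(0,\infty)^2$, define
\begin{align*}
S&=\{p:g(x+p,y)\le r_1r_2\},&K&=S\cap(r_1B-S),&E&=K-K,\\
S^*&=r_1r_2\,S^\circ,&K^*&=S^*\cap(r_2B-S^*),&E^*&=K^*-K^*.
\end{align*}
These are convex bodies with the origin in their interior. We write $K_z(r)$, and so on, to show the dependence. The set $K$ is the part of the section $S$ that is symmetric up to an error $r_1$: each $p\in K$ has a \emph{partner} $\bar p\in K$ with $|p+\bar p|\le r_1$. The same holds for $K^*$ with $r_2$.

\begin{lemma}\label{le:bodies}
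\begin{itemize}
\item[(i)] We have $g(x,\cdot)\le r_1r_2$ on $y+S^*$, and $g\le6r_1r_2$ on $(x+K)\times(y+K^*)$.
\item[(ii)] We have $\frac12r_1r_2E^\circ\subset E^*\subset10\,r_1r_2E^\circ$.
\item[(iii)] The sets $K,K^*$ increase with $r_1$ and with $r_2$, whereas $K/r_1$ decreases with $r_1$.
\item[(iv)] Let $R_1\ge r_1$ and $\hat K=K\cap R_1B$. Then $E\cap R_1B\subset2(\hat K-\hat K)$, and every affine $\ell\ge0$ on $K$ satisfies $\max_K\ell\le4(d+1)\min_{\core\hat K}\ell$. The analogue holds for $\hat K^*=K^*\cap R_2B$ with $R_2\ge r_2$.
\end{itemize}
\end{lemma}

\begin{proof}
By convexity and $g(x,y)=0$, the set $S$ increases with $r_1r_2$ while $S/(r_1r_2)$ decreases. As $S^*=(S/(r_1r_2))^\circ$, this gives~(iii). For the other claims we may assume $r=(1,1)$, after replacing $\phi$ by $\phi(r_1\,\cdot)/(r_1r_2)$.

(i) Let $p^*\in S^*$. For any $p\in\R^d$, the point $p/\max\{1,g(x+p,y)\}$ is in $S$. Hence
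\[
g(x,y+p^*)=\sup_p\,[\,p\cdot p^*-g(x+p,y)\,]\le1.
\]
Now let $p\in K$ and $p^*\in K^*$ have partners $\bar p,\bar p^*$. Then $(p+\bar p)\cdot(p^*+\bar p^*)\ge-1$, and each of the four products in this expression is at most $1$. Thus
\begin{equation}\label{eq:pairing}
-4\le p\cdot p^*\le1,
\end{equation}
and \eqref{eq:four} gives $g(x+p,y+p^*)\le1+1+4$.

(ii) The second inclusion follows from \eqref{eq:pairing}. For the first, note that $B-S$ contains $B$ and $-S$, so that
\[
K^\circ=\conv\big(S^\circ\cup(B-S)^\circ\big)\subset S^*-(S^*\cap B).
\]
If $v\in E^\circ$, then $\pm v\in K^\circ$. We can thus write $v=p_1^*-e_1$ and $-v=p_2^*-e_2$ with $p_i^*\in S^*$ and $e_i\in S^*\cap B\subset K^*$. Adding these shows $|p_1^*+p_2^*|\le2$. Hence $p_1^*/2\in K^*$ and $v=2(p_1^*/2-e_1/2)\in2E^*$.

(iv) Let $e=p_1-p_2$ with $p_i\in K$ and $|e|\le R_1$. The points $(p_1+\bar p_2)/2$ and $(p_2+\bar p_2)/2$ both lie in $\hat K$, and their difference is $e/2$. Next, any $p\in K$ satisfies $\ell(p)\le2\ell((p+\bar p)/2)\le2\max_{\hat K}\ell$, and we apply (F3). The argument for $K^*$ is identical.
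\end{proof}

Let $a_i(z,r)$ be the widths of $E_z(r)$ and $b_i(z,r):=r_1r_2/a_i(z,r)$. By (F1) and Lemma~\ref{le:bodies}(ii), the bodies $E$ and $E^*$ agree up to constant factors with two ellipsoids that share their principal directions and have semi-axes $a_i$ and $b_i$, respectively.

\begin{definition}
Let $C_d=212(d+1)^2$. A set $A\subset\{g=0\}$ is an \emph{$r$-block} if for all $z=(x,y)$ and $z'=(x',y')$ in $A$,
\[
g\le C_d\,r_1r_2\quad\text{on}\quad(x+K_z(r))\times(y'+K^*_{z'}(r)).
\]
\end{definition}

For $z,z'$ in an $r$-block, \eqref{eq:four} shows that
\begin{equation}\label{eq:blockcost}
(x-x')\cdot(y-y')\le2C_d\,r_1r_2.
\end{equation}
It also shows $|(\xi-x')\cdot(\eta-\eta')|\le2C_dr_1r_2$ for $\xi\in x+K_z$ and $\eta,\eta'\in y'+K^*_{z'}$, and likewise with the variables exchanged. Lemma~\ref{le:bodies}(ii) turns this into
\begin{equation}\label{eq:engulf}
x+K_z\subset x'+4C_dE_{z'},\qquad y+K_z^*\subset y'+4C_dE_{z'}^*.
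\end{equation}
In particular, $a_i(\cdot,r)$ varies at most by a constant factor on an $r$-block. The next lemma uses Minty's coordinates to detect blocks.

\begin{lemma}\label{le:minty}
Let $R\ge r$ componentwise and let $M$ be symmetric positive definite. With the truncations of Lemma~\ref{le:bodies}(iv), set
\[
D_z:=M\big(x+\core\hat K_z(r)\big)+\big(y+\core\hat K_z^*(r)\big).
\]
If $A\subset\{g=0\}$ and the sets $D_z$, $z\in A$, have a common point, then $A$ is an $r$-block.
\end{lemma}

\begin{proof}
Let $z,z'\in A$ and $h=r_1r_2$. Write the common point as $M\xi+\eta=M\xi'+\eta'$, according to the definitions of $D_z$ and $D_{z'}$. Then $(\xi-\xi')\cdot(\eta-\eta')\le0$, so \eqref{eq:four} and Lemma~\ref{le:bodies}(i) give $g(\xi,\eta')\le12h$.

The function $\ell=g(\cdot,\eta')-g(\cdot,y)+h$ is affine. It satisfies $\ell\ge g(\cdot,\eta')\ge0$ on $x+K_z$ and $\ell(\xi)\le13h$. By Lemma~\ref{le:bodies}(iv), $g(\tilde\xi,\eta')\le52(d+1)h$ for every $\tilde\xi\in x+K_z$. We now fix $\tilde\xi$ and repeat the argument on $y'+K^*_{z'}$ with the affine function $g(\tilde\xi,\cdot)-g(x',\cdot)+h$. It follows that $g(\tilde\xi,\cdot)\le4(d+1)\cdot53(d+1)h$ on that set.
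\end{proof}

\begin{lemma}[Refinement]\label{le:refine}
Let $r'\le r\le R$ componentwise, and let $A\subset\{g=0\}$ be a nonempty finite set whose two projections have diameters at most $R_1$ and $R_2$. For $z\in A$, set $u_i'=a_i(z,r')\wedge R_1$ and $v_i'=b_i(z,r')\wedge R_2$. Define $u_i,v_i$ in either of the following ways:
\begin{itemize}
\item[(a)] $u_i=R_1$ and $v_i=R_2$;
\item[(b)] $u_i=a_i(z,r)\wedge R_1$ and $v_i=b_i(z,r)\wedge R_2$, provided that $A$ is an $r$-block.
\end{itemize}
Then $A$ has a partition into $r'$-blocks whose number is at most
\[
C\log(2\#A)\,\max_{z\in A}\prod_{i=1}^d\min\Big\{\frac{u_i}{u_i'},\frac{v_i}{v_i'}\Big\}.
\]
\end{lemma}

\begin{proof}
Fix $z_0=(x_0,y_0)\in A$. As $u_i,v_i$ vary at most by a constant factor on $A$, we may evaluate them at $z_0$. There are positive definite matrices $U,V$, diagonal in a common orthonormal basis with entries $u_i,v_i$, such that
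\[
x+\hat K_z(r')\subset x_0+CUB,\qquad y+\hat K_z^*(r')\subset y_0+CVB,\qquad z\in A.
\]
In case (a) this follows from the diameter bounds. In case (b) we combine them with Lemma~\ref{le:bodies}(iii) and \eqref{eq:engulf}. Form the sets $D_z$ of Lemma~\ref{le:minty} at scale $r'$, with $M=VU^{-1}$. They all lie in one translate $\mathcal D$ of $CVB$.

To bound their volumes, let $U',V'$ have entries $u_i',v_i'$ in the principal directions associated with $E_z(r')$. By Lemma~\ref{le:bodies}(iv),
\[
C(D_z-D_z)\supset MU'B+V'B\supset(MU'+V')B.
\]
Both $v_i/u_i$ and $v_i'/u_i'$ are nondecreasing in $i$. Thus (F2) and (F4) yield
\[
C\,\frac{|D_z|}{|\mathcal D|}\ge\frac{\det U'}{\det V}\,\det\big(VU^{-1}+V'U'^{-1}\big)
\ge\prod_{i=1}^d\Big(\frac{u_i'}{u_i}+\frac{v_i'}{v_i}\Big).
\]
Let $\theta=\min_{z\in A}|D_z|/|\mathcal D|$ and draw $\lceil\theta^{-1}\log(2\#A)\rceil$ independent uniform points in $\mathcal D$. With probability at least $1/2$, every $D_z$ contains one of them. We group the $z$ according to such a point and apply Lemma~\ref{le:minty}.
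\end{proof}

\subsection{Partitions of Cyclically Monotone Sets}

\begin{proposition}\label{pr:partition}
Let $s_1,s_2,\beta$ be as in either case of Theorem~\ref{thm:upper} and let $\kappa>0$. There are an integer $n\ge1$ and a constant $C$, depending only on $s_1,s_2,d,\kappa$, such that the following holds for all $\lambda\ge2$.

Let $\Gamma\subset\R^d\times\R^d$ be a cyclically monotone Borel set whose $i$-th projection can be covered by $2\lambda^{ks_i}$ balls of diameter $\lambda^{-k}$, for $i=1,2$ and $k=0,\dots,2n$. Then $\Gamma$ has a Borel partition into at most $C\lambda^{n(\beta+\kappa)}$ sets, on each of which
\[
(x-x')\cdot(y-y')\le C\lambda^{-n}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Reduction to a finite set.} For integers $k,l\le2n$, the covers induce a Borel partition of $\Gamma$ into at most $4\lambda^{s_1k_++s_2l_+}$ sets whose projections have diameters at most $\lambda^{-k}$ and $\lambda^{-l}$. We call them \emph{$(k,l)$-windows}. By treating the $(0,0)$-windows separately, we may assume that both projections of $\Gamma$ have diameter at most one.

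Let $A$ consist of one point from each nonempty $(n,n)$-window. Replacing two points by their representatives changes $(x-x')\cdot(y-y')$ by at most $4\lambda^{-n}$, so it suffices to partition $A$. Note that $\log(2\#A)\le C\log\lambda$. Choose a finite convex function $\phi$ whose subdifferential contains $A$. Adding the squared distance to a large ball makes it superlinear, so that Section~\ref{se:blocks} applies. We abbreviate the pair of scales $(\lambda^{-k},\lambda^{-l})$ by $(k,l)$. In view of \eqref{eq:blockcost}, our task is to split $A$ into $(k,l)$-blocks with $k+l=n$, where $(k,l)$ may depend on the block.

Steps 2--4 treat \eqref{eq:beta}, and Step 5 treats \eqref{eq:betaq}.

\medskip\noindent\emph{Step 2: The price of one refinement.} Fix $z\in A$ and define $w_i=w_i(k,l)$ by $a_i=\lambda^{w_i-k}$, so that $b_i=\lambda^{-w_i-l}$. By Lemma~\ref{le:bodies}(iii), $w_i$ is nondecreasing in $k$ and nonincreasing in $l$. The same is then true of
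\[
W_t(k,l):=\sum_{i=1}^d(-t)\vee\big(w_i(k,l)\wedge t\big)\in[-dt,dt],\qquad t\ge0.
\]
Consider Lemma~\ref{le:refine}(b) with $R=(k_0,l_0)$, $r=(k,l)$, and $r'=(k',l')$ equal to $(k+1,l)$ or $(k,l+1)$. We claim that for $t\ge\max\{k'-k_0,l'-l_0\}$,
\begin{equation}\label{eq:price}
\log_\lambda\prod_{i=1}^d\min\Big\{\frac{u_i}{u_i'},\frac{v_i}{v_i'}\Big\}\le|W_t(k',l')-W_t(k,l)|.
\end{equation}
Suppose that $r'=(k+1,l)$, and write $w=w_i(k,l)\le w'=w_i(k+1,l)$. If $w'\ge t$, then $u_i'=R_1\ge u_i$, and the $i$-th factor is at most one. If $w'<t$, then
\[
\log_\lambda(v_i/v_i')=\big|[w,w']\cap[l_0-l,\infty)\big|\le\big|[w,w']\cap[-t,t]\big|.
\]
Summing over $i$ gives \eqref{eq:price}. The other case follows by exchanging the roles of $u$ and $v$ and replacing $w$ by $-w$.

\medskip\noindent\emph{Step 3: Averaging over staircases.} Let $m=\lfloor n\beta/d\rfloor\le n$, and let $j$ range over the $n$ consecutive integers ending at $m+\lfloor n\beta/s_1\rfloor$. For each $j$, there are two lattice paths from
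\[
(k_0,l_0)=(j-m,\,n-j-m)\quad\text{to}\quad(j,\,n-j)
\]
that increase $k$ and $l$ alternately. These $2n$ paths stay in $[-n,2n]^2$. Define the \emph{price} of the $\nu$-th step of a path, $1\le\nu\le2m$, as the right-hand side of \eqref{eq:price} with $t=\lceil\nu/2\rceil$. The \emph{total price} of the path is $s_1(k_0)_++s_2(l_0)_+$ plus the prices of its steps.

Fix $\nu$. The $\nu$-th steps of the $2n$ paths are distinct edges between the same two adjacent diagonals $\{k+l=\text{const}\}$. The edges between these diagonals form a zigzag
\[
\dots,\ (k,l),\ (k+1,l),\ (k+1,l-1),\ (k+2,l-1),\ \dots
\]
along which $W_t$ is nondecreasing. The prices of all $\nu$-th steps therefore add up to at most $2d\lceil\nu/2\rceil$. Summing over $\nu$, all steps of all paths together cost at most $2dm(m+1)$.

The largest value of $k_0$ is at most $n\beta/s_1$. By \eqref{eq:beta}, the largest value of $l_0$ is
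\[
n(2-2\beta/d-\beta/s_1)+O(1)=n\beta/s_2+O(1),
\]
where $O(1)$ depends only on $s_1,s_2,d$. Hence the average total price is at most
\[
\frac1n\Big[\frac{s_1}2\Big(\frac{n\beta}{s_1}\Big)^2+\frac{s_2}2\Big(\frac{n\beta}{s_2}\Big)^2+d\Big(\frac{n\beta}d\Big)^2\Big]+O(1)=n\beta+O(1).
\]

\medskip\noindent\emph{Step 4: Counting.} For each $z\in A$, select a path whose total price is at most the average, and round the prices of its steps up to multiples of $1/n$. The rounded total is at most $n\beta+C_0$, with $C_0=C_0(s_1,s_2,d)$. The \emph{type} of $z$ consists of this path and the list of rounded prices. The number of types is bounded independently of $\lambda$.

Take the points of one type and split them into the $(k_0,l_0)$-windows, where $(k_0,l_0)$ is the start of their path. In each window, apply Lemma~\ref{le:refine}(a) with $r'=R=(k_0,l_0)$. The product in that lemma equals one, because $a_ib_i=R_1R_2$. We obtain at most $C\log\lambda$ blocks. Then follow the path, applying Lemma~\ref{le:refine}(b) and \eqref{eq:price} to every block at every step. This ends with $(j,n-j)$-blocks, and their number over all types and windows is at most
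\[
C(\log\lambda)^{2m+1}\lambda^{n\beta+C_0}\le C\lambda^{n\beta+C_0+1}.
\]
It remains to choose $n$ so large that $m\ge1$ and $n\kappa\ge C_0+1$.

\medskip\noindent\emph{Step 5: The bound \eqref{eq:betaq}.} Let $n=12$ and $h=12/(q+2)\in\{3,4\}$. For $j=1,\dots,q+1$, consider $R=((j-1)h,\,12-(j+1)h)$. Both indices lie in $[0,6]$, so Lemma~\ref{le:refine}(a) applies in each $R$-window with $r'=(6,6)$. Write $a_i(z,r')=\lambda^{-\gamma_i}$. Counting the windows and the product in that lemma, the total price of the choice $j$ is
\[
s(12-2h)+\sum_{i=1}^d\big(h-|\gamma_i-jh|\big)_+.
\]
For any $\gamma\in\R$ we have $\sum_j(h-|\gamma-jh|)_+\le h$. Thus every $z$ admits a $j$ with total price at most $s(12-2h)+dh/(q+1)=12\beta$. Grouping the points by this $j$ gives at most $C\lambda^{12\beta}\log\lambda$ blocks.
\end{proof}

\subsection{From Quantization to Rates}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
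Let $n$ be given by Proposition~\ref{pr:partition} for $\kappa=(\beta'-\beta)/2$. Let $\pi^*$ be an optimal plan and $\lambda\ge2$. Constants below do not depend on $\lambda$.

For $i=1,2$ and $k=0,\dots,2n$, the quantization hypothesis gives a set $Y_{i,k}$ of at most $2\lambda^{ks_i}$ points with $\int\dist(\cdot,Y_{i,k})^2\,d\mu_i\le C\lambda^{-2k}$. Hence
\[
\Lambda(x_1,x_2):=1+\max_{i,k}\lambda^k\dist(x_i,Y_{i,k})\quad\text{satisfies}\quad\int\Lambda^2\,d\pi^*\le C.
\]
For $j=1,\dots,J$, let $\Gamma_j=\spt\pi^*\cap\{2^{j-1}\le\Lambda<2^j\}$. Proposition~\ref{pr:partition} applies to the dilated set $2^{-j-1}\Gamma_j$. It splits $\Gamma_j$ into at most $C\lambda^{n(\beta+\kappa)}$ sets on which $(x-x')\cdot(y-y')\le C4^j\lambda^{-n}$. Their total contribution to the quantity $\Delta$ of Lemma~\ref{le:coupling} is at most $C\lambda^{-n}\int\Lambda^2\,d\pi^*$.

We keep $\{\Lambda\ge2^J\}$ as a single set. Its mass is at most $C4^{-J}$, so by H\"older's inequality its contribution to $\Delta$ is at most
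\[
\int_{\{\Lambda\ge2^J\}}(|x|^2+|y|^2)\,d\pi^*\le C4^{-J\delta/(2+\delta)}.
\]
This is at most $C\lambda^{-n}$ for a suitable $J\le C\log\lambda$.

Writing $h=\lambda^{-n}$ and discarding null sets, we have found a partition with $\Delta\le Ch$ and $N\le Ch^{-\beta'}$ for every $h\in(0,2^{-n}]$. For $h\in(2^{-n},1]$, the trivial partition has these properties. We apply Lemma~\ref{le:coupling} with $h=\eps$ for (i), and with $h=\eps^{1/((\rho-1)\beta'+1)}$ for (ii).
\end{proof}

\section{Sharpness}\label{se:sharp}

In this section $1\le s\le d$ are integers. We write $d=qs+b$ with integers $q\ge1$ and $0\le b<s$, and set
\begin{equation}\label{eq:betastar}
\beta_*:=\frac{sq}{q+2}+\frac d{(q+1)(q+2)}=\frac{sd}{s+d}-\frac{b(s-b)}{(s+d)(q+1)(q+2)}.
\end{equation}
Equivalently, if $d=m_1+\dots+m_s$ with $m_\nu\in\{q,q+1\}$, then
\begin{equation}\label{eq:betasum}
\beta_*=\sum_{\nu=1}^s\frac{m_\nu}{m_\nu+1}.
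\end{equation}
In particular, $\beta_*>s/2$ whenever $s<d$.

\begin{theorem}\label{thm:lower}
There exist two $C^1$ embeddings of $[0,1]^s$ into $\R^d$, with images $M_1,M_2$, and compact sets $A_i\subset M_i$ of positive surface measure, such that the normalized surface measures $\mu_i$ on $A_i$ have the following properties.
\begin{itemize}
\item[(i)] In the entropic case,
\[
\limsup_{\eps\to0}\frac{\OT_{f,\eps}-\OT}{\eps\log(1/\eps)}\ge\beta_*.
\]
\item[(ii)] In the $L^\rho$ case with any $\rho>1$, there is a sequence $\eps\to0$ along which
\[
\OT_{f,\eps}-\OT\ge\eps^{\frac1{(\rho-1)\beta_*+1}+o(1)}.
\]
\end{itemize}
\end{theorem}

These marginals are compactly supported and satisfy $\quant(C,1/s)$. Thus, for $s<d$, the quantization rate of the plan in \cite[Theorem~3.8]{EN} cannot be replaced by that of the marginals, and $C^2$ submanifolds cannot be replaced by $C^1$ submanifolds in \cite[Theorem~3.7]{NP}.

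\begin{corollary}[Worst case]\label{co:worst}
Consider entropic regularization, or $L^\rho$ regularization with $1<\rho\le2$. Let $\bar\beta$ be the infimum of all $\beta\ge0$ with the following property: for any two marginals with a finite moment of order greater than $2$ and quantization dimension at most $s$, there is $C$ such that \eqref{eq:form} holds for all $\eps\in(0,1]$.
\begin{itemize}
\item[(i)] If $s$ divides $d$, then $\bar\beta=sd/(s+d)$.
\item[(ii)] If $s\ge d/3$, then $\bar\beta=\beta_*$.
\item[(iii)] In all other cases, $\frac{239}{240}\,\frac{sd}{s+d}\le\beta_*\le\bar\beta\le\frac{sd}{s+d}$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorems~\ref{thm:upper} and~\ref{thm:lower} give $\beta_*\le\bar\beta\le sd/(s+d)$, and (i) follows from \eqref{eq:betastar}. In (ii), either $d=3s$, or $q\in\{1,2\}$ and \eqref{eq:betaq} applies. In (iii) we have $q\ge3$, so the relative gap is $b(s-b)/(sd(q+1)(q+2))\le1/240$.
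\end{proof}

The smallest case left open is that of two surfaces in $\R^7$, where $31/20\le\bar\beta\le14/9$.

Our manifolds will be products of curves. Given $F,G:[0,1]\to\R^m$, a compact set $\Omega\subset(0,1)$ and $h>0$, let $\Theta(F,G,\Omega;h)$ be the supremum of $|Z|$ over all Borel sets $Z\subset\Omega^2$ such that
\begin{equation}\label{eq:almost}
(F(t)-F(t'))\cdot(G(u)-G(u'))\ge-h\qquad\text{for all }(t,u),(t',u')\in Z.
\end{equation}
A bound on $\Theta$ will let us estimate the bias without knowing the optimal plan. For $m\ge2$, call $(F,G,\Omega)$ \emph{admissible} if $F,G$ are smooth, $\Omega$ is a finite union of compact intervals, and there are nonzero orthogonal vectors $v,w$ with $F'=v$ and $G'=w$ on $\Omega$. The next lemma inserts the digit reversal by small corrugations, in the spirit of the Nash--Kuiper construction \cite{Kui}.

\begin{lemma}\label{le:corrugate}
Let $(F,G,\Omega)$ be admissible and $\eta\in(0,1)$. There is a constant $C$ such that for every integer $n\ge2$, some admissible $(\tilde F,\tilde G,\tilde\Omega)$ satisfies
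\[
\|\tilde F-F\|_{C^1}\le\eta,\quad\|\tilde G-G\|_{C^1}\le\eta,\quad\tilde\Omega\subset\Omega,\quad|\Omega\setminus\tilde\Omega|\le\eta
\]
and
\begin{equation}\label{eq:Theta}
\Theta(\tilde F,\tilde G,\tilde\Omega;3n^{-m-1})\le Cn^{-m}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} There exist $v_1,\dots,v_m$ arbitrarily close to $v$ and $w_1,\dots,w_m$ arbitrarily close to $w$ such that
\begin{equation}\label{eq:biorth}
v_i\cdot w_j\ne0\quad\text{if and only if}\quad i=j.
\end{equation}
Suppose first that $v=e_1$ and $w=e_m$ are standard basis vectors. Take distinct small numbers $\xi_1,\dots,\xi_m$. Let $v_i=(1,\xi_i,\dots,\xi_i^{m-1})$, and let $w_j$ list the coefficients of the monic polynomial $\prod_{k\ne j}(X-\xi_k)$ by increasing degree. Then $v_i\cdot w_j=\prod_{k\ne j}(\xi_i-\xi_k)$, as required. In general, let $Q$ be a matrix whose columns are a basis of $w^\perp$ starting with $v$, followed by $w/|w|^2$. Then $Qe_1=v$ and $Q^{-\top}e_m=w$, so we can use $Qv_i$ and $Q^{-\top}w_j$.

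\medskip\noindent\emph{Step 2.} Let $\chi$ be smooth and $1$-periodic with $\chi(t)=t$ on $[0,1-\eta/m]$. Writing $\{\cdot\}$ for the fractional part, define
\begin{align*}
\tilde F(t)&=F(t)+t(v_1-v)+\sum_{i=1}^{m-1}n^{-i}\chi(n^it)\,(v_{i+1}-v_i),\\
\tilde\Omega&=\big\{t\in\Omega:\{n^it\}\le1-\eta/m\text{ for }i=1,\dots,m-1\big\}.
\end{align*}
Define $\tilde G$ in the same way from $G$ and $w$, using the \emph{reversed} list $w_m,\dots,w_1$. If the vectors of Step~1 are close enough to $v$ and $w$, the $C^1$ bounds hold for all $n$. We fix such vectors. Clearly $|\Omega\setminus\tilde\Omega|\le\eta$. On $\tilde\Omega$ we have $\tilde F'=v_m$ and $\tilde G'=w_1$. These are nonzero and orthogonal by \eqref{eq:biorth}, so the new triple is admissible.

\medskip\noindent\emph{Step 3.} For $i<m$, let $\sigma_i(t)$ be the $i$-th digit of $t$ in base $n$. Let $\sigma_m(t)=n\{n^{m-1}t\}$, whose integer part is the $m$-th digit. Fix two components $I,I'$ of $\Omega$. For $t\in I\cap\tilde\Omega$ and $u\in I'\cap\tilde\Omega$, summation by parts gives
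\[
\tilde F(t)=x_I+\sum_{i=1}^mn^{-i}\sigma_i(t)\,v_i,\qquad
\tilde G(u)=y_{I'}+\sum_{i=1}^mn^{-i}\sigma_i(u)\,w_{m+1-i},
\]
with constant vectors $x_I,y_{I'}$. Set $X(t)=(\sigma_i(t))_{i\le m}$ and $Y(u)=((v_i\cdot w_i)\,\sigma_{m+1-i}(u))_{i\le m}$. By \eqref{eq:biorth}, the increments between two such pairs $(t,u)$ satisfy
\[
\Delta\tilde F\cdot\Delta\tilde G=n^{-m-1}\,\Delta X\cdot\Delta Y.
\]
Suppose that $Z\subset\tilde\Omega^2$ satisfies \eqref{eq:almost} for $\tilde F,\tilde G$ and $h=3n^{-m-1}$. On $Z\cap(I\times I')$ we then have
\[
|\Delta X|^2+|\Delta Y|^2\le|\Delta(X+Y)|^2+6.
\]
The range of $X+Y$ is covered by $Cn^m$ unit cubes. Once the cube is fixed, the last inequality confines $X$ and $Y$ to sets of bounded diameter. This leaves at most $C$ choices for the first $m$ digits of $t$ and $u$, hence a set of area at most $Cn^{-2m}$. We sum over the cubes and over the pairs $I,I'$, whose number does not depend on $n$, and obtain \eqref{eq:Theta}.
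\end{proof}

For $m=1$, the identity maps $\tilde F(t)=\tilde G(t)=t$ already satisfy \eqref{eq:Theta}, by the argument of Step~3 with $X=nt$ and $Y=nu$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: The curves.} Fix $\kappa\in(0,1/8]$ and write $\R^d=\prod_\nu\R^{m_\nu}$ as in \eqref{eq:betasum}. In each factor $\R^m$, start from $F_0(t)=te_1$, $G_0(t)=te_m$ and $\Omega_0=[\kappa,1-\kappa]$. Let $h_0=1$.

At stage $j\ge1$, apply Lemma~\ref{le:corrugate} with $\eta_j=\kappa2^{-j}h_{j-1}$ in every factor with $m\ge2$, and leave the other factors unchanged. To specify $n$, choose $h_j\le h_{j-1}/2$ of the form $N^{-(d+1)!}$ with $N$ an integer, so small that the constants in \eqref{eq:Theta} are at most $h_j^{-1/j}$ in all factors. Then use the integer $n=h_j^{-1/(m+1)}$. The resulting triples satisfy
\[
\Theta(F_j,G_j,\Omega_j;3h_j)\le h_j^{\frac m{m+1}-\frac1j}.
\]
The curves converge in $C^1$ to limits $F,G$ with $|F'-e_1|\le\kappa$ and $|G'-e_m|\le\kappa$, which are therefore embeddings. The compact set $\Omega=\bigcap_j\Omega_j$ has measure at least $1-3\kappa$. All the curves have diameter at most $2$, and $F,G$ are uniformly within $\kappa h_j$ of $F_j,G_j$. Passing from $(F_j,G_j)$ to $(F,G)$ thus changes the product in \eqref{eq:almost} by at most $8\kappa h_j\le h_j$. We conclude that
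\begin{equation}\label{eq:limitTheta}
\Theta(F,G,\Omega;2h_j)\le h_j^{\frac m{m+1}-\frac1j},\qquad j\ge1.
\end{equation}

\medskip\noindent\emph{Step 2: The duality gap.} Let $M_1,M_2$ be the products over all factors of the curves $F([0,1])$ and $G([0,1])$. Let $A_1,A_2$ be the products of the sets $F(\Omega)$ and $G(\Omega)$. Then $\mu_1,\mu_2$ are products of normalized arclength measures.

In the $\nu$-th factor, Kantorovich duality \cite{Vil} provides a continuous function $g_\nu(x,y)=\phi_\nu(x)+\psi_\nu(y)-x\cdot y\ge0$ on the product of the supports, which vanishes almost surely under an optimal plan. The sum $g=\sum_\nu g_\nu$ vanishes under the product of these plans. Hence
\begin{equation}\label{eq:excess}
\int c\,d\pi-\OT=2\int g\,d\pi,\qquad\pi\in\Pi(\mu_1,\mu_2).
\end{equation}
By \eqref{eq:four}, the set of $(t,u)\in\Omega^2$ with $g_\nu(F(t),G(u))\le h_j$ satisfies \eqref{eq:almost} with $h=2h_j$. Arclength has a bounded density in the parameter. Thus \eqref{eq:limitTheta} and \eqref{eq:betasum} show that $Z_j:=\{g\le h_j\}\cap(A_1\times A_2)$ satisfies
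\begin{equation}\label{eq:small}
P(Z_j)\le Ch_j^{\beta_*-s/j},
\end{equation}
with $C$ independent of $j$.

\medskip\noindent\emph{Step 3: The lower bounds.} Fix $\tau\in(0,1)$ and let $\pi$ be any coupling. If $\pi(g>h_j)\ge\tau$, then the excess cost \eqref{eq:excess} is at least $2\tau h_j$. Otherwise $\pi(Z_j)\ge1-\tau$. In that case, data processing for relative entropy and H\"older's inequality for $L^\rho$ give, respectively,
\[
D_f(\pi,P)\ge(1-\tau)\log\frac1{P(Z_j)}-\log2,\qquad
D_f(\pi,P)\ge\frac{(1-\tau)^\rho P(Z_j)^{1-\rho}-1}\rho.
\]
For (i), take $\eps_j=h_j/\log^2(1/h_j)$. Then $h_j/(\eps_j\log(1/\eps_j))\to\infty$ and $\log\eps_j\sim\log h_j$. By \eqref{eq:small}, both alternatives lead to
\[
\OT_{f,\eps_j}-\OT\ge\big((1-\tau)\beta_*-o(1)\big)\,\eps_j\log(1/\eps_j),
\]
and we let $\tau\to0$. For (ii), take $\eps_j=h_j^{(\rho-1)\beta_*+1}$. Both alternatives then give $\OT_{f,\eps_j}-\OT\ge h_j^{1+o(1)}$.
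\end{proof}

\begin{remark}[Uniform marginals]
The restriction to the sets $A_i$ only serves to attain $\beta_*$ exactly in (i). Suppose that $\mu_i$ is instead the normalized surface measure of the whole of $M_i$. Then $\mu_i(A_i)\ge1-C\kappa$, with $C$ depending only on $s$. Step~2 applies to the potentials of these marginals, and Step~3 holds with $\pi(Z_j)\ge1-\tau-2C\kappa$. For small $\kappa$ and $\tau$, we obtain (ii) unchanged and (i) with $(1-2C\kappa)\beta_*$. As $\kappa$ is arbitrary, Corollary~\ref{co:worst} remains valid when only uniform distributions on $C^1$-embedded cubes are admitted.
\end{remark}

\end{document}
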